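\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\theenumi}{(\alph{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\until}[1]{\{1,\dots,#1\}}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\square$}}
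\allowdisplaybreaks

\title{\LARGE \bf A Time Lower Bound for Parallel Learning of
Koopman-Invariant Subspaces That Fit Every Agent's Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given exact data, the Parallel Symmetric Subspace Decomposition
algorithm of Haseli and Cort\'es finds a subspace that is invariant on
the data of every agent in $d+1$ rounds, on any strongly connected
digraph of diameter $d$. We show that this running time cannot be kept
under noise. Let the dictionary have $N_d$ functions and let the
measurement error be at most $\epsilon$. We ask for any nonzero subspace
whose residual at each agent is at most $\kappa\epsilon$, where $\kappa$
is polynomial in $N_d$ and $0<\kappa\epsilon\le 1/(8\sqrt{N_d})$. On a
directed binary reduce--broadcast network of depth
$\lceil\sqrt{N_d}\rceil$, which has exponentially many agents, this
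takes $d\,N_d^{\Omega(1/\log\log N_d)}$ rounds. The bound holds for all
randomized protocols with messages of up to $2^{N_d^{1/5}}$ bits, even
if the agents share exact signature snapshots and the invariant subspace
has dimension at least $N_d/2$. With unrestricted local computation,
$O(dN_d\log(N_d/\epsilon))$ rounds suffice. For reduce--broadcast
networks of depth at most $N_d$ and suitable polynomial parameters, we
also prove that $O(d)$ rounds are enough if and only if the number of
agents is polynomial in $N_d$.
\end{abstract}

\section{Introduction}
A subspace of observables that is invariant under the Koopman operator
yields an exact linear model of a nonlinear system. When such a subspace
is learned from data held by many processors, it should fit the data of
each of them, since one processor may be the only one to have sampled
some region of the state space. With exact data, this requirement is
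easy to meet in parallel. Each processor imposes linear constraints, and
linear constraints can be combined without loss. With noisy data, the
processors must instead combine constraints that hold only
approximately. One might hope that a few sweeps through the network,
each correcting the previous ones, would make up for the difference.
This paper shows that on large directed networks they do not.

\textit{Literature Review:} Extended Dynamic Mode
Decomposition~\cite{WKR} fits a linear model on the span of a dictionary
of $N_d$ functions. Symmetric Subspace Decomposition (SSD)~\cite{SSD}
extracts the largest subspace on which the fit is exact. Its parallel
version, P-SSD~\cite{PSSD}, runs on agents that share a few signature
snapshots and exchange matrices with at most $N_d^2$ entries. On a
strongly connected digraph of diameter $d$, they agree on the SSD
subspace after $d+1$ iterations, however many they
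are~\cite[Theorem~V.3]{PSSD}. The same work outlines an approximate
variant, whose accuracy is measured on each agent's local
data~\cite[Remark~V.6]{PSSD}, and leaves noise-resilient counterparts to
future research. Later methods for approximately invariant subspaces,
such as~\cite{SC,CBLBC}, are centralized.

Meeting a tolerance at every agent is closely related to approximating a
symmetric convex hull by an ellipsoid. For integer data of polynomial
size, Woodruff and Yasuda~\cite{WY} do this in one sequential pass, with
memory and distortion polynomial in the dimension and in the logarithm
of the number of points. Reweighting methods~\cite{CCLY} parallelize
well, but their number of iterations grows with that logarithm. The
closest lower bounds concern summaries computed without feedback.
For these, a distortion of about the square root of the dimension is
unavoidable~\cite{IMOR,WY}. Other separations between sequential and
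one-shot distributed computation appear in~\cite{FMSSS,PX}. Lower bounds
for many rounds are known for exact low-dimensional linear
programming~\cite{AKZ}, where they apply to sequential passes as well.
We are not aware of an earlier bound that excludes a constant number of
parallel sweeps when arbitrary polynomial distortion is allowed.

Our construction borrows two ideas. Indyk \emph{et al.}~\cite{IMOR} use
a random rotation to conceal one important vector among many nearly
orthogonal ones. The principle that a short message says little about a
random one of many independent inputs is the basis of round
elimination~\cite{MNSW}.

\textit{Statement of Contributions:} We prove a lower bound on the time
needed to find even one nonzero subspace with a small residual at every
agent. For a small enough tolerance, polynomial noise amplification, and
messages of polynomially many bits, the number of rounds can exceed the
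diameter by a factor $N_d^{\Omega(1/\log\log N_d)}$
(Corollary~\ref{c:main}). This factor is larger than every power of
$\log N_d$. The network is the directed binary reduce--broadcast graph
with $2^{\Theta(\sqrt{N_d})}$ agents. The dynamics is cubic, the
dictionary is linear, and no agent holds more than one snapshot besides
the signature. We place no restriction on what the messages encode.

The main step is a composition that doubles the number of sweeps for
which a snapshot stays hidden (Proposition~\ref{p:doubling}). It
disguises one hard instance as noise generated from a low-dimensional
key, and hides that key in a second hard instance. We complement the
lower bound with two elementary protocols that use unrestricted local
computation. The first leads to an exact description, for polynomial
parameters, of the reduce--broadcast networks on which $O(d)$ rounds
remain possible (Corollary~\ref{c:threshold}). The second shows that the
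factor never needs to exceed $O(N_d\log(N_d/\epsilon))$ at noise
level~$\epsilon$. We do not close the gap between this and the lower
bound.\footnote{We write $\|\cdot\|$ for the Euclidean norm of a vector
and the spectral norm of a matrix, $\sigma_{\min}$ for the least
singular value, $I$ for the identity, and $e_1,\dots,e_n$ for the
standard basis of $\real^n$. For symmetric matrices, $A\preceq B$ means
that $B-A$ is positive semidefinite. Logarithms are in base~$2$. All
maps are assumed measurable.}

\section{Preliminaries}
Here we collect the notions from Koopman operator theory and probability
that the proofs require.

\subsubsection*{Koopman Operator}
The Koopman operator of the system $x^+=T(x)$ on $\real^n$ sends a
function $f$ to $f\circ T$. A dictionary is a map
$D:\real^n\to\real^{1\times N_d}$, and we identify $v\in\real^{N_d}$
with the function $D(\cdot)v$. A subspace $V\subseteq\real^{N_d}$ is
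\emph{Koopman invariant} if for each $v\in V$ there is $u\in V$ with
$D(T(x))v=D(x)u$ for all~$x$.

\subsubsection*{Total Variation}
We denote total variation distance by $\TV$. It does not increase when
the same randomized map is applied to both laws, and it is subadditive
over independent coordinates. For random elements $S$ and $Q$, let
\begin{align*}
 \dep(S;Q)=\TV\big(\law(S,Q),\,\law(S)\otimes\law(Q)\big).
\end{align*}
By the triangle inequality, for any law $\nu$,
\begin{align}\label{eq:product}
 \dep(S;Q)\le 2\TV\big(\law(S,Q),\,\nu\otimes\law(Q)\big).
\end{align}
The following fact is standard.

\begin{lemma}\longthmtitle{Short Strings and Independent
Inputs}\label{l:info}
If $Q_1,\dots,Q_m$ are independent and $S$ takes values in $\{0,1\}^b$,
then $\frac1m\sum_{i}\dep(S;Q_i)\le\sqrt{b/m}$.
\end{lemma}
\begin{IEEEproof}
By independence, the mutual informations between $S$ and the $Q_i$ sum
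to at most the entropy of $S$, hence to at most $b\ln2$ nats. Pinsker's
inequality~\cite{CT} and concavity of the square root bound the average
by $\sqrt{b\ln 2/(2m)}$.
\end{IEEEproof}

\subsubsection*{Random Matrices}
We call a matrix \emph{Gaussian} if its entries are independent standard
normal variables. A \emph{frame} is a matrix with orthonormal columns,
and a \emph{uniform frame} is one drawn from the rotation-invariant law.
The product of a Gaussian matrix and a fixed frame is Gaussian. If
$\Gamma\in\real^{q\times p}$ is Gaussian, $q\ge p$, and $t\geq0$, then
each of
\begin{align}\label{eq:gauss}
 \|\Gamma\|\le\sqrt q+\sqrt p+t,\quad
 \sigma_{\min}(\Gamma)\ge\sqrt q-\sqrt p-t
\end{align}
fails with probability at most $e^{-t^2/2}$~\cite[Theorem~II.13]{DS}.

\begin{lemma}\longthmtitle{Overlap of Frames}\label{l:overlap}
Let $g\ge2$ be an integer and $q=36g^2p$. If $Z\in\real^{q\times p}$ is
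a fixed frame and $Q\in\real^{q\times p}$ is a uniform frame, then
$\|Z^TQ\|\le1/g$ with probability at least $1-2e^{-2p}$.
\end{lemma}
\begin{IEEEproof}
Write $Q=\Gamma(\Gamma^T\Gamma)^{-1/2}$ with $\Gamma$ Gaussian, and
use~\eqref{eq:gauss} with $t=2\sqrt p$. With the stated probability,
$\|Z^T\Gamma\|\le4\sqrt p$ and
$\sigma_{\min}(\Gamma)\ge(6g-3)\sqrt p\ge4g\sqrt p$.
\end{IEEEproof}

\section{Problem Setup}
Consider $M$ agents connected by a fixed, strongly connected digraph of
diameter $d$. Agent $i$ holds matrices $X_i,Y_i$, whose rows are states
and their measured successors. The matrices $D(X_i)$, $D(Y_i)$, and
$T(X_i)$ are formed row by row. As in~\cite{PSSD}, the data of every
agent include common signature snapshots $X_s,Y_s$, with $D(X_s)$ and
$D(Y_s)$ of full column rank. Fix a noise level $0<\epsilon\le1/2$.

\begin{assumption}\longthmtitle{Normalized Data with Bounded
Noise}\label{a:data}
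We have $\sigma_{\min}(D(X_s))\ge1$ and $\|[D(X_i),D(Y_i)]\|\le4$ for
all $i$. Moreover, there is a map $T$ with a nonzero Koopman-invariant
subspace $V\subseteq\real^{N_d}$ such that
$\|D(Y_i)-D(T(X_i))\|\le\epsilon$ for all $i$. \oprocend
\end{assumption}

The \emph{residual} of a nonzero subspace $W\subseteq\real^{N_d}$ is
\begin{align*}
 \res(W)=\max_{\substack{v\in W\\ \|v\|=1}}\ \min_{u\in W}\
 \max_{i\in\until{M}}\|D(Y_i)v-D(X_i)u\| .
\end{align*}
Assumption~\ref{a:data} gives $\res(V)\le\epsilon$. With exact data, the
SSD subspace is the largest subspace with zero residual.

A \emph{protocol with bandwidth $B$} runs for a fixed number of
synchronous rounds. In each round, every agent sends a string of $B$
bits along each outgoing edge. The string is an arbitrary function of
the agent's data, the strings it received in earlier rounds, and random
coins shared by all agents. The agents know the graph, their positions
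in it, the dictionary, and~$\epsilon$. One agent, the \emph{root},
produces the output.

\begin{definition}\longthmtitle{Accurate Protocol}
Let $\kappa\ge1$. A protocol is \emph{$(\epsilon,\kappa)$-accurate} if,
on all data satisfying Assumption~\ref{a:data}, the root outputs with
probability at least $2/3$ a nonzero subspace $W$ with
$\res(W)\le\kappa\epsilon$. \oprocend
\end{definition}

We call $\kappa$ the \emph{amplification}. The definition requires
neither maximality of $W$ nor agreement among the agents, which only
strengthens a lower bound.

The \emph{reduce--broadcast network} $\Gc_l$ consists of two complete
binary trees of depth $l$ that have the same root, the same leaves, and
no other common node. Edges point towards the root in the \emph{reduce
tree} and away from it in the \emph{broadcast tree}. This digraph is
strongly connected, its in- and out-degrees are at most two, and it has
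$M=3\cdot2^l-3$ and $2l\le d<4l$.

\emph{Problem Statement:} Determine whether accurate protocols with
moderate bandwidth and amplification can match the $O(d)$ running time
of P-SSD and, if they cannot, bound the slowdown.

\section{Hiding a Leaf from One Aggregation}
We first work in an abstract model of repeated sweeps through a tree.
Section~\ref{sec:lower} translates the results to protocols and
dynamical systems.

\subsection{Aggregations and Hiding Schemes}
Consider a complete binary tree. Each leaf $\ell$ holds a \emph{label}
$A_\ell\in\real^{n\times p}$ and a \emph{seed} $\omega_\ell\in[0,1]$,
which serves as its private randomness. In a \emph{$b$-bit aggregation},
every leaf computes a string in $\{0,1\}^b$ from its label and seed, and
every other node computes such a string from those of its two children.
Different nodes may use different functions. The \emph{value} of the
aggregation is the string of the top node. Note that $r$ fixed $b$-bit
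aggregations can be run together as one $rb$-bit aggregation.

An \emph{$(r,b)$-algorithm} evaluates $r$ aggregations of $b$ bits,
choosing each one as a function of the preceding values. Its
\emph{transcript} $\tau$ is the list of these values.

\begin{definition}\longthmtitle{Hiding Scheme}\label{d:scheme}
A \emph{scheme} of width $p$ and height $h$ is a joint law of labels
$A_\ell\in\real^{n\times p}$ and a \emph{marked leaf} $J$ on the tree of
height $h$, such that each individual label is Gaussian conditionally
on~$J$. The seeds are uniform and independent of each other, of the
labels, and of $J$. The scheme is \emph{$(r,b,\delta)$-hiding} if every
$(r,b)$-algorithm satisfies
$\dep\big((\tau,J);(A_J,\omega_J)\big)\le\delta$. \oprocend
\end{definition}

Many independent labels form a hiding scheme, by Lemma~\ref{l:info}. The
difficulty is that we also need all labels to lie very close to a common
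proper subspace. An algorithm can then learn most of this subspace and
query the leaves that stand out from it.

\subsection{Null and Planted Blocks}
Fix integers $k\ge1$ and $g\ge2$, and let $K=36kg^2$. Given a width $p$,
set $q=36g^2p$. A \emph{key} is a matrix
$F=[F_1,\dots,F_k]\in\real^{n\times Kp}$ with $F_j\in\real^{n\times q}$.

A \emph{block} with fan-in $m=2^\mu$ is a binary tree of height
$(k+1)\mu$. We view it as an $m$-ary tree whose nodes of level $j$ are
those of height $j\mu$. In a \emph{null block with key $F$}, each node
of level at most $k$ carries a matrix $U\in\real^{n\times p}$, generated
by independent draws as follows.
\begin{itemize}
\item Each node of level $k$ draws a Gaussian matrix $U$.
\item Each node of level $j\in\until{k}$ draws a uniform frame
$Z\in\real^{q\times p}$ and forms
\begin{align}\label{eq:swap}
 G=F_j(I-ZZ^T)+UZ^T .
\end{align}
Each of its $m$ children draws a uniform frame $Q\in\real^{q\times p}$
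and carries the matrix $GQ$.
\end{itemize}
The label of a leaf is the matrix it carries, and its seed is fresh.

A \emph{planted block with key $F$ and payload $A\in\real^{n\times p}$}
differs only along the path to a uniformly chosen marked leaf $J$. The
node of level $k$ on this path carries $A$, and each lower node on the
path takes its parent's $Z$ as its $Q$. Since $GZ=U$, the marked leaf
has label~$A$.

\begin{lemma}\longthmtitle{Labels of a Block}\label{l:labels}
Fix a leaf of a null or planted block. Let $U_j$ and $Z_j$ belong to its
ancestor of level $j$, and let $Q_j$ belong to the next node on the path
down to the leaf. Then its label is
\begin{align}\label{eq:label}
 U_0=FR+U_kL,\qquad L=(Z_k^TQ_k)\cdots(Z_1^TQ_1),
\end{align}
where $R$ depends only on these frames and $R^TR+L^TL=I$.
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:swap},
$U_{j-1}=F_j(I-Z_jZ_j^T)Q_j+U_jZ_j^TQ_j$. The two coefficients, stacked,
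form a frame, since
\begin{align*}
 Q_j^T(I-Z_jZ_j^T)Q_j+Q_j^TZ_jZ_j^TQ_j=I .
\end{align*}
Hence, if $U_j$ is $[F_{j+1},\dots,F_k,U_k]$ times a frame, then
$U_{j-1}$ is $[F_j,\dots,F_k,U_k]$ times a frame. The claim follows by
descending induction on~$j$.
\end{IEEEproof}

Thus the part of a typical label outside the range of the key shrinks
by a factor $g$ per level, while the marked label does not shrink at
all. A single aggregation cannot tell the difference.

\begin{proposition}\longthmtitle{Planted Blocks Look
Null}\label{p:block}
Let $F$ and $A$ be independent Gaussian matrices. Let $S$ be the value
of a fixed $b$-bit aggregation on a planted block with key $F$ and
payload $A$. Let $S^\circ$ be its value on a null block with key $F$ and
independent draws. Then the laws of $(F,A,J,\omega_J,S)$ and
$(F,A,J,\omega_J,S^\circ)$ are within $(k+1)\sqrt{b/m}$ in total
variation.
\end{proposition}
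\begin{IEEEproof}
Consider a node of level $j\in\until{k}$, and let
$\Phi=[F_1,\dots,F_{j-1},G]$. In a null block, the law of the node's
string, given everything above it and its own $Z$, depends only
on~$\Phi$. Call it the null law. If the node is on the marked path,
condition also on the part $\pi$ of that path below the node and on the
marked seed $\omega$. The law of its string then depends only on
$(\Phi,Z,\pi,\omega)$. Call it the planted law.

We claim that the expected distance between these laws is at most
$j\sqrt{b/m}$ when $\Phi$ is Gaussian, $Z,\pi,\omega$ are uniform, and
all four are independent. Let $i$ be the child selected by~$\pi$. Define
an intermediate law in which child $i$ uses $Q=Z$, but everything below
it is generated as in a null block. If $j=1$, this child is a leaf and
also receives the seed~$\omega$.

Given $\Phi$, the intermediate law is the null law conditioned on the
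frame $Q$ of child $i$ being $Z$ (and on its seed being $\omega$, if
$j=1$). Under the null law, these variables are independent across the
children and have the same distribution as $Z$ (and $\omega$). Since $i$
is uniform, Lemma~\ref{l:info} bounds the expected distance between the
intermediate and null laws by $\sqrt{b/m}$.

For $j=1$, the intermediate law is the planted law, and the claim holds.
For $j>1$, condition on the frame $Z'$ that child $i$ draws
for~\eqref{eq:swap}. This child has $\Phi'=[F_1,\dots,F_{j-2},G']$, with
\begin{align}\label{eq:regenerate}
 G'=[F_{j-1},\,GZ]\begin{bmatrix}I-Z'Z'^T\\ Z'^T\end{bmatrix}.
\end{align}
The last factor is a frame. Hence $\Phi'$ is Gaussian for every value of
$(Z,Z')$, and so it is independent of $Z'$. The other subtrees are
conditionally independent of that of child $i$ and have the same law in
both experiments. The distance between the planted and intermediate laws
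is therefore at most the average distance between the planted and null
laws of child $i$. By induction, its expectation is at most
$(j-1)\sqrt{b/m}$. This proves the claim.

At the top node, condition on $F$ and use the intermediate law in which
child $i$ carries $A$ and is null below. Lemma~\ref{l:info}, applied to
the $m$ Gaussian matrices of level $k$, bounds its expected distance
from the null law by $\sqrt{b/m}$. Equation~\eqref{eq:regenerate} holds
with $[F_k,A]$ as the first factor. The claim for $j=k$ then bounds its
expected distance from the planted law by $k\sqrt{b/m}$.
\end{IEEEproof}

By Lemma~\ref{l:labels}, a planted block with independent Gaussian key
and payload is a scheme. Since $(S^\circ,J)$ is independent of
$(A,\omega_J)$, Proposition~\ref{p:block} and~\eqref{eq:product} show
that it is
\begin{align}\label{eq:base}
 \big(1,\ b,\ 2(k+1)\sqrt{b/m}\big)\text{-hiding}.
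\end{align}

\section{Hiding a Leaf from Many Aggregations}
A block offers no protection once its key is known, and the first
aggregation may reveal the key. One could gain a sweep by planting each
label of a scheme in a new block. However, the fan-in must then exceed
the number of labels, so each sweep gained multiplies the height. Since
the keys must grow with the height, this stops after $O(\log n)$ sweeps.
Here we show how to double the number of sweeps at a comparable cost.

\subsection{Composition of Schemes}
Take an \emph{outer} scheme of width $Kp$ and an \emph{inner} scheme of
width $p$, both of height $h$. Outer labels have the size of keys for
blocks of width~$p$.
\begin{quote}
\emph{Informal description of the composition:} All inner labels are
planted in blocks with one common key, which is the marked label of the
outer scheme. While the key is unknown, these blocks look null, and null
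blocks can be generated from the key alone. The outer scheme therefore
only has to hide the key, whose size does not depend on the dimension of
the space spanned by the inner labels. Work on the inner scheme cannot
begin until the outer one has been exhausted.
\end{quote}

Formally, attach a tree of height $h$ below each leaf $i$ of the outer
tree, and a block with fan-in $m=2^\mu$ below each leaf of every
attached tree. We refer to node $i$ and everything below it as
\emph{subtree~$i$}. The total height is $2h+(k+1)\mu$. Generate the
labels as follows, with independent draws in all blocks.
\begin{enumerate}
\item Sample the outer scheme, with labels $A'_i$ and marked leaf $J'$.
Set $F=A'_{J'}$.
\item For $i\ne J'$, all blocks in subtree $i$ are null with key $A'_i$.
\item Independently sample the inner scheme, with labels $A''_\ell$ and
marked leaf $J''$. In subtree $J'$, block $\ell$ is planted with key $F$
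and payload $A''_\ell$.
\end{enumerate}
The marked leaf of the composition is $J=(J',J'',J''')$, where $J'''$ is
the marked leaf of block $J''$ in subtree $J'$. Its label is
$A''_{J''}$. Conditionally on $J$, the matrices $F$ and $U_k$
in~\eqref{eq:label} are independent and Gaussian in every block, and
independent of that block's frames. Hence the composition is a scheme of
width~$p$.

Let $X$ denote everything sampled in step (c), including the seeds. Let
$X^\circ$ denote the alternative content of that subtree in which all
blocks are null with key~$F$.

\begin{lemma}\longthmtitle{The Inner Scheme Looks Null}\label{l:inner}
For every fixed $b$-bit aggregation $f$ on a subtree,
\begin{align*}
 \TV\big(\law(F,f(X)),\law(F,f(X^\circ))\big)
 \le2^h(k+1)\sqrt{b/m}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The value of $f$ is a function of the strings at the tops of the $2^h$
blocks. Given $F$ and the inner labels, these strings are independent in
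both experiments. The conditional distance is thus at most the sum of
the distances for the individual blocks. The term of block $\ell$
depends only on $(F,A''_\ell)$, a pair of independent Gaussian matrices.
By Proposition~\ref{p:block}, its expectation is at most
$(k+1)\sqrt{b/m}$.
\end{IEEEproof}

Lemma~\ref{l:inner} requires the aggregation to be chosen independently
of the key. The outer scheme guarantees such independence, but only when
the marked subtree is null. The next proof resolves this apparent
circularity.

\begin{proposition}\longthmtitle{Composition Doubles the Number of
Aggregations}\label{p:doubling}
Suppose that the outer and inner schemes are both
$(r,(r+1)b,\delta)$-hiding, and let $\eta\ge2^h(k+1)\sqrt{rb/m}$. Then
the composition is $(2r,b,4\delta+2\eta)$-hiding.
\end{proposition}
\begin{IEEEproof}
Fix a $(2r,b)$-algorithm, and split its transcript into halves $\tau_1$
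and $\tau_2$. Let $Y$ be the content of all subtrees other than $J'$.
Given $F$, both $X$ and $X^\circ$ are independent of $(J',Y)$.

\emph{Step 1: the first half is nearly independent of $(F,X)$.}
Every $t\in\{0,1\}^{rb}$ specifies $r$ aggregations, namely those that
the algorithm selects after the successive prefixes of $t$. Let
$f_{t,i}$ be the $rb$-bit aggregation on subtree $i$ that returns the
$r$ strings of node $i$ in them. Let $E(t,i,z)$ be the event that $J'=i$
and that these aggregations have values $t$ when the strings of node $i$
are replaced by $z$. This event depends only on $(J',Y)$. With
$\alpha(t,i,z,F)=\Pr(E(t,i,z)\mid F)$, conditional independence gives
\begin{align}\label{eq:factor}
 \Pr(\tau_1=t,J'=i\mid F,X)=\alpha(t,i,f_{t,i}(X),F).
\end{align}
The same identity, with the same $\alpha$, holds for $X^\circ$ and the
half transcript $\tau_1^\circ$ obtained when $X^\circ$ replaces~$X$.

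In the latter experiment all subtrees are null. Each outer leaf can then
generate its subtree from its own label and seed. So $\tau_1^\circ$ is
the transcript of an $(r,b)$-algorithm on the outer scheme, and
$(F,X^\circ)$ is a function of the label and seed of leaf $J'$. Let
$\nu=\law(\tau^\circ_1,J')$. The hiding property of the outer scheme
yields
\begin{align}\label{eq:positive}
 \sum_{t,i}\Ex\Big[\big(\nu(t,i)-\alpha(t,i,f_{t,i}(X^\circ),F)
 \big)_+\Big]\le\delta ,
\end{align}
because the left side equals $\dep((\tau_1^\circ,J');(F,X^\circ))$. Here
$(\cdot)_+$ denotes the positive part.

For fixed $(t,i)$, the quantity inside the expectation is a function of
$(F,f_{t,i}(X^\circ))$ with values in $[0,\nu(t,i)]$, and $f_{t,i}$ is a
fixed aggregation. By Lemma~\ref{l:inner}, replacing $X^\circ$ by $X$
changes its expectation by at most $\eta\,\nu(t,i)$. Summing over
$(t,i)$ and using~\eqref{eq:factor}, we obtain
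\begin{align}\label{eq:firsthalf}
 \TV\big(\law(\tau_1,J',F,X),\ \nu\otimes\law(F,X)\big)\le\delta+\eta .
\end{align}

\emph{Step 2: the second half can be simulated on $X$.}
Given $\tau_1=t$, $J'=i$, $F$, and $X$, the law of $Y$ is its law given
$F$ and $E(t,i,z)$, where $z=f_{t,i}(X)$. In particular, it depends on
$X$ only through~$z$. Consider the following procedure, which is given
$(t,i,F)$ and independent coins~$\zeta$.

With one $(r+1)b$-bit aggregation on $X$, it obtains $z$ and the string
of node $i$ in aggregation number $r+1$, which $t$ determines. It uses
$\zeta$ to draw $Y$ from the above conditional law, or arbitrarily if
$\alpha(t,i,z,F)=0$. It can now compute the value of aggregation $r+1$
and hence select aggregation $r+2$. It obtains the string of node $i$ in
that aggregation from $X$, and continues in this way. In total it uses
$r$ aggregations on $X$, and its output has exactly the conditional law
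of~$\tau_2$.

\emph{Step 3: the inner scheme hides the marked label.}
Run the procedure with $(\tau_1,J')$ drawn from $\nu$ independently of
$(F,X)$. By~\eqref{eq:firsthalf}, this changes the joint law of
$(\tau_1,\tau_2,J,A_J,\omega_J)$ by at most $\delta+\eta$. Now
$(\tau_1,J',F,\zeta)$ is independent of the inner scheme. Fix its value,
and let each inner leaf $\ell$ generate its planted block from $F$,
$A''_\ell$, and a seed $\omega''_\ell$. The procedure becomes an
$(r,(r+1)b)$-algorithm on the inner scheme, whose transcript determines
$\tau_2$. Applying the hiding property and averaging over the fixed
value, we get
\begin{align*}
 \dep\big((\tau_1,\tau_2,J',J'');(A''_{J''},\omega''_{J''})\big)\le\delta .
\end{align*}
The seed $\omega''_{J''}$ generates $J'''$ and $\omega_J$. These are
independent of each other and of $A_J=A''_{J''}$. Hence the law of
$(\tau_1,\tau_2,J,A_J,\omega_J)$ is within $\delta$ of a product
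$\nu'\otimes\law(A_J,\omega_J)$. In the original experiment, it is
within $2\delta+\eta$ of this product, and~\eqref{eq:product} concludes
the proof.
\end{IEEEproof}

\subsection{Iterated Composition}
We now iterate the composition and verify that the labels stay close to
a subspace of controlled dimension.

\begin{theorem}\longthmtitle{Hiding Schemes Near a
Subspace}\label{t:scheme}
Let $s\ge0$ and $b,p,\lambda\ge1$ be integers with
\begin{align}\label{eq:lambda}
 2^\lambda\ge400\cdot25^s\,2^{s^2}(k+1)^2b,\qquad (K+1)^{s+1}p\le n .
\end{align}
There is a scheme of width $p$ and height $h\le(7k)^{s+1}\lambda$,
together with a random subspace $\Cc\subseteq\real^n$ of dimension at
most $(K+1)^{s+1}p$, such that
\begin{enumerate}
\item the scheme is $(2^s,b,1/10)$-hiding;
\item with probability at least $1-2^{h+2}e^{-2p}$, all labels satisfy
$\|PA_\ell\|\le4(s+1)\sqrt n\,g^{-k}$, where $P$ is the orthogonal
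projection onto $\Cc^\perp$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $j\le s$ and every width $w$, we define a scheme $\Hc_j(w)$ whose
height $h_j$ does not depend on $w$. Let $\Hc_0(w)$ be a planted block
with $\mu=\lambda$ and independent Gaussian key and payload. Let
$\Hc_{j+1}(w)$ be the composition of the outer scheme $\Hc_j(Kw)$ and
the inner scheme $\Hc_j(w)$, with $\mu=2h_j+\lambda$. Then
$h_0=(k+1)\lambda$ and
\begin{align*}
 h_{j+1}=(2k+4)h_j+h_0\le7kh_j .
\end{align*}
We take $\Hc_s(p)$, whose height satisfies the stated bound.

Regarding (a), put $\eta=5^{-s}/20$, $\delta_j=2\cdot5^j\eta$, and
$b_j=2^{s(s-j)}b$. By~\eqref{eq:lambda},
$(k+1)\sqrt{b_0/2^\lambda}\le\eta$. We show that $\Hc_j(w)$ is
$(2^j,b_j,\delta_j)$-hiding for all $w$. For $j=0$, this
is~\eqref{eq:base}. For $j<s$, we have $(2^j+1)b_{j+1}\le b_j\le b_0$,
and so
\begin{align*}
 2^{h_j}(k+1)\sqrt{2^jb_{j+1}/2^{2h_j+\lambda}}\le\eta .
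\end{align*}
Proposition~\ref{p:doubling} gives the claim for $j+1$, because
$4\delta_j+2\eta\le\delta_{j+1}$. Finally, $b_s=b$ and $\delta_s=1/10$.

Regarding (b), define the \emph{core} of $\Hc_0(w)$ as the column span
of its key and payload. Define the core of a composition as the sum of
the outer and inner cores. By induction, the core of $\Hc_j(w)$ has
dimension at most $(K+1)^{j+1}w$ and contains the columns of the marked
label. Let $\Cc$ be the core of $\Hc_s(p)$.

Every block sampled in the construction has width between $p$ and $n$.
Consider the Gaussian matrices $U$ and the frames $Q$ that these blocks
draw off their marked paths. They belong to distinct nodes of the final
tree, so there are fewer than $2^{h+1}$ of them. By~\eqref{eq:gauss}
with $t=2\sqrt p$, Lemma~\ref{l:overlap}, and a union bound, with
probability at least $1-2^{h+2}e^{-2p}$ they all satisfy
$\|U\|\le4\sqrt n$ and $\|Z^TQ\|\le1/g$, where $Z$ is the parent's
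frame.

Assume this event, and let $\beta=4\sqrt n\,g^{-k}$.
By~\eqref{eq:label}, the labels of a block with key $F$ satisfy
\begin{align*}
 \|PU_0\|\le\|PF\|+
 \begin{cases}
  \beta&\text{if it is null},\\
  \max\{\beta,\|PA\|\}&\text{if it has payload }A.
 \end{cases}
\end{align*}
Indeed, either the ancestor of level $k$ carries $A$, or the entire path
to the leaf avoids the marked path below the top node.

We show that every copy of $\Hc_j$ sampled in the construction has
labels with $\|PA_\ell\|\le(j+1)\beta$. Its core is contained in $\Cc$,
which settles the case $j=0$. In a copy of $\Hc_{j+1}$, the null blocks
have outer labels as keys, so their labels obey the bound $(j+2)\beta$.
The planted blocks have a key in the outer core and inner labels as
payloads, so their labels obey the bound $(j+1)\beta$.
\end{IEEEproof}

\section{Time Complexity in the Presence of Noise}\label{sec:lower}
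We return to the network $\Gc_l$. The first step is to express protocols
in terms of aggregations.

\begin{lemma}\longthmtitle{From Rounds to Aggregations}\label{l:rounds}
Consider a protocol on $\Gc_l$ with bandwidth $B$, fixed coins, and at
most $rl$ rounds. Fix the data of all agents except the leaves below one
node of the reduce tree, whose data are functions of their labels. Then
the output is a function of the transcript of an $(r,2rlB)$-algorithm on
the subtree of that node.
\end{lemma}
\begin{IEEEproof}
Suppose that we know all strings received by the root up to round
$t\le(r-1)l$, as we do for $t=0$. They determine all strings sent in the
broadcast tree up to round $t$. Each leaf can therefore compute, from
its data, what it sends up to round $t+1$. Inductively, a node of height
$j$ in the reduce tree can compute what it sends up to round $t+j+1$
from the corresponding lists of its children. One aggregation of $2rlB$
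bits thus returns everything that the root receives up to round $t+l$.
Since the data outside the chosen subtree are fixed, its value is a
function of the string at the top of that subtree. Repeating this $r$
times gives the result.
\end{IEEEproof}

\begin{theorem}\longthmtitle{Lower Bound on the Number of
Rounds}\label{t:main}
Let $n=N_d$, $D(x)=x^T$, and $0<\kappa\epsilon\le1/(8\sqrt{N_d})$. For
integers $s\ge0$, $k\ge1$, and $g\ge2$, define
\begin{align*}
 \lambda=\lceil\log(k^2lB)\rceil+(s+4)^2,\qquad p=(7k)^{s+1}\lambda ,
\end{align*}
and suppose that
\begin{subequations}\label{eq:conditions}
\begin{align}
 g^k&\ge96(s+1)\sqrt{N_d}\,\kappa,\label{eq:gain}\\
 N_d&\ge2(36kg^2+1)^{s+1}p,\qquad l\ge p.\label{eq:room}
\end{align}
\end{subequations}
Then every $(\epsilon,\kappa)$-accurate protocol on $\Gc_l$ with
bandwidth $B$ uses more than $2^sl>2^{s-2}d$ rounds. This holds even if
accuracy is required only when $T$ is a cubic polynomial map, the
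signature is exact, and $\dim V\ge N_d/2$.
\end{theorem}
\begin{IEEEproof}
Suppose that $2^sl$ rounds suffice, and let $b=2^{s+1}lB$. The logarithm
of $400\cdot25^s2^{s^2}(k+1)^2b$ is at most
$\log(k^2lB)+s^2+6s+12\le\lambda$, so~\eqref{eq:lambda} holds. Sample
the scheme of Theorem~\ref{t:scheme}. Its height satisfies
$h\le p\le l$, so we can place it on a subtree of the reduce tree.

\emph{The data.} Let $\gamma=8\sqrt n\,\kappa\epsilon\le1$, and let
$a_\ell$ be the first column of $A_\ell$. Every agent receives the
signature $X_s=Y_s=I$. Leaf $\ell$ of the scheme receives one more
snapshot,
\begin{align*}
 x_\ell=\sqrt2\,a_\ell/\|a_\ell\|,\qquad y_\ell=(1+\gamma)x_\ell .
\end{align*}
Then $\sigma_{\min}(D(X_s))=1$ and $\|[D(X_i),D(Y_i)]\|^2\le2+10<16$.

Call the sample \emph{good} if Theorem~\ref{t:scheme}(b) holds and
$\sqrt n/2\le\|a_\ell\|\le2\sqrt n$ for all $\ell$. By~\eqref{eq:room},
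$1+2\sqrt p\le\sqrt n/2$. Using~\eqref{eq:gauss} for each $a_\ell$, we
see that the sample fails to be good with probability at most
\begin{align*}
 (2^{h+2}+2^{h+1})e^{-2p}\le6(2/e^2)^p<0.01 .
\end{align*}

\emph{The system.} With $P$ the projection onto $V=\Cc^\perp$, let
\begin{align*}
 T(x)=x+\gamma\,(\|x\|^2-1)(I-P)x .
\end{align*}
For $v\in V$ we have $v^TT(x)=v^Tx$. Thus $V$ is Koopman invariant, and
$\dim V\ge n/2$ by~\eqref{eq:room}. The points $e_1,\dots,e_n$ are
fixed, so the signature is exact. For a good sample,
\begin{align*}
 \|y_\ell-T(x_\ell)\|=\gamma\|Px_\ell\|
 \le8\sqrt2\,(s+1)\gamma g^{-k}\le\epsilon
\end{align*}
by~\eqref{eq:gain}. Hence good samples satisfy Assumption~\ref{a:data}.

\emph{The contradiction.} By averaging, we can fix the coins so that,
with probability at least $0.99\cdot2/3=0.66$, the sample is good and
the root outputs a nonzero $W$ with $\res(W)\le\kappa\epsilon$. By
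Lemma~\ref{l:rounds}, $W$ is a function of the transcript $\tau$ of a
$(2^s,b)$-algorithm. For each transcript, fix a unit vector
$v=v(\tau)$, lying in $W$ whenever $W\ne\{0\}$.

On the above event, the data of the marked leaf give a vector $u$ with
$\|v-u\|\le\kappa\epsilon$ and
$|x_J^T((1+\gamma)v-u)|\le\kappa\epsilon$. Therefore
\begin{align*}
 \gamma\,\frac{|a_J^Tv|}{\|a_J\|}
 \le\frac{\kappa\epsilon}{\sqrt2}+\kappa\epsilon\le2\kappa\epsilon ,
\end{align*}
which implies $|a_J^Tv(\tau)|\le1/2$. If $\tau$ were independent of the
Gaussian vector $a_J$, then $a_J^Tv(\tau)$ would be standard normal, and
this inequality would have probability less than $0.4$. By
Theorem~\ref{t:scheme}(a), its actual probability is less than $0.5$.
This contradicts the bound $0.66$.
\end{IEEEproof}

\begin{corollary}\longthmtitle{Slowdown Relative to
P-SSD}\label{c:main}
For every $C\ge1$ there is $c>0$ such that the following holds for all
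large $N_d$ and the linear dictionary. If $\sqrt{N_d}\le l\le N_d^C$ and
\begin{align*}
 B\le2^{N_d^{1/5}},\quad \kappa\le2^{(\log N_d)^C},\quad
 0<\kappa\epsilon\le\frac1{8\sqrt{N_d}},
\end{align*}
then every $(\epsilon,\kappa)$-accurate protocol on $\Gc_l$ with
bandwidth $B$ uses at least $d\,N_d^{c/\log\log N_d}$ rounds.
\end{corollary}
\begin{IEEEproof}
Take $g=2$ and $k=\lceil\log(N_d^2\kappa)\rceil$. Let $s$ be the largest
integer with $(1015k^2)^{s+1}\le\sqrt{N_d}$, so that
$s=\Theta(\log N_d/\log\log N_d)$. For large $N_d$,~\eqref{eq:gain}
holds and $\lambda\le N_d^{1/4}$. Also $(7k)^{s+1}\le N_d^{1/4}$, which
gives $p\le l$. Since $(144k+1)\cdot7k\le1015k^2$,
\begin{align*}
 2(36kg^2+1)^{s+1}p\le2\sqrt{N_d}\,\lambda\le N_d .
\end{align*}
Thus~\eqref{eq:room} holds and Theorem~\ref{t:main} applies.
\end{IEEEproof}

\section{Upper Bounds and the Threshold for Diameter Time}
To put the lower bound in context, we adapt two known techniques to the
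present setting. Part (a) below repeatedly discards data of low
leverage, in the spirit of~\cite{CLMMPS}. Part (b) uses the determinant
argument behind the online coresets of~\cite{WY}. We count communication
only and make no claim about the cost of local computation.

\begin{proposition}\longthmtitle{Accurate Protocols on Strongly
Connected Digraphs}\label{p:upper}
On every strongly connected digraph, there are deterministic
$(\epsilon,\kappa)$-accurate protocols with
\begin{enumerate}
\item $2rd$ rounds, $\kappa=13\sqrt{rN_dM^{1/r}}$, and
$B=O(N_d^2\log(MN_d/\epsilon))$, for any integer $r\ge1$;
\item $O(dN_d\log(N_d/\epsilon))$ rounds,
$\kappa=O(\sqrt{N_d\log(N_d/\epsilon)})$, and
$B=O(N_d^2\log(N_d/\epsilon))$.
\end{enumerate}
In both, all agents output the same subspace $W$, and $\dim W\ge\dim V$
for every $V$ as in Assumption~\ref{a:data}.
\end{proposition}
\begin{IEEEproof}
Let $H_i$ be the $2N_d\times2N_d$ Gram matrix of $[-D(X_i),D(Y_i)]$. For
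$\xi=[u^T,v^T]^T$, we have $\xi^TH_i\xi=\|D(Y_i)v-D(X_i)u\|^2$. Rounding
the entries of $H_i+2\epsilon^2I$ to the nearest multiples of
$\epsilon^2/N_d$ gives a symmetric matrix $\hat H_i$ with
\begin{align*}
 H_i+\epsilon^2I\preceq\hat H_i\preceq H_i+3\epsilon^2I\preceq17I .
\end{align*}

Suppose that all agents learn a matrix $H=\sum_ic_i\hat H_i$, with
$c_i\ge0$ and $\sum_ic_i\le c$, such that $\hat H_i\preceq H$ for
all~$i$. Using a common rule, they output a subspace $W$ of largest
dimension in which each unit $v$ admits $u\in W$ with
$\xi^TH\xi\le81c\epsilon^2$. The subspace $V$ qualifies. Indeed, for a
unit $v\in V$, its Koopman image $u$ satisfies
$\xi^TH_i\xi\le\epsilon^2$ and $\|u\|\le\|D(X_i)u\|\le5$, so that
$\xi^T\hat H_i\xi\le79\epsilon^2$ for all $i$. Hence $\dim W\ge\dim V$
and $\res(W)\le9\sqrt c\,\epsilon$. It remains to compute $H$. We use
sweeps of $2d$ rounds, to the root and back along shortest-path trees.

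For (a), all agents start active. A sweep computes and announces the
number $a$ of active agents and the sum $\Sigma$ of their matrices
$\hat H_i$. An active agent becomes inactive if
$\tr(\Sigma^{-1}\hat H_i)\le2N_dM^{1/r}/a$, in which case
$\hat H_i\preceq2N_dM^{1/r}\Sigma/a$. The traces sum to $2N_d$, so fewer
than $aM^{-1/r}$ agents stay active. None remain after $r$ sweeps. Let
$H$ be the sum of the matrices $2N_dM^{1/r}\Sigma/a$ over the sweeps
with $a>0$, and take $c=2rN_dM^{1/r}$.

For (b), start with $H$ equal to the matrix $\hat H_i$ of the root. Each
sweep finds one matrix $\hat H_i\not\preceq H$, if there is any, and
announces it so that it is added to $H$. Each addition at least doubles
$\det H$. After $c-1$ additions,
$2^{c-1}\epsilon^{4N_d}\le\det H\le(17c)^{2N_d}$. The process therefore
stops with $c=O(N_d\log(N_d/\epsilon))$.
\end{IEEEproof}

The upper and lower bounds meet on the question of when the running
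time of P-SSD can be matched up to a constant.

\begin{corollary}\longthmtitle{Threshold for Diameter
Time}\label{c:threshold}
Fix an integer $C\ge3$. For each $N_d$, take the linear dictionary,
$B=\kappa=N_d^C$, $\epsilon=N_d^{-C-1}$, and a network $\Gc_l$ with
$l=l(N_d)\le N_d$. As $N_d\to\infty$, there are
$(\epsilon,\kappa)$-accurate protocols with bandwidth $B$ and $O(d)$
rounds if and only if $M=N_d^{O(1)}$.
\end{corollary}
\begin{IEEEproof}
If $M=N_d^{O(1)}$, use Proposition~\ref{p:upper}(a) with
$r=\lceil\log M/\log N_d\rceil=O(1)$. Its amplification is $O(N_d)$ and
its bandwidth is $O(N_d^2\log N_d)$.

Otherwise, $l/\log N_d$ is unbounded. Fix any $s$, and take
$k=8(s+1)(C+1)$ and $g=\lceil N_d^{1/(8s+8)}\rceil$. Then
$g^k\ge N_d^{C+1}$, $p=O(\log N_d)$, and
$(36kg^2+1)^{s+1}=O(N_d^{1/4})$, with constants depending on $s$
and~$C$. Hence~\eqref{eq:conditions} holds for infinitely many $N_d$,
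and for these more than $2^{s-2}d$ rounds are necessary. Since $s$ is
arbitrary, the running time is not $O(d)$.
\end{IEEEproof}

\begin{remark}\longthmtitle{Source of the Slowdown}
P-SSD exchanges real numbers, whereas our protocols exchange bits. This
difference alone does not cause the slowdown. Exact data satisfy the
noise bound for every $\epsilon$, so Proposition~\ref{p:upper}(a) with
$r=1$ reaches any target residual $\theta\in(0,1)$ on them in $2d$
rounds, with $B=O(N_d^2\log(MN_d/\theta))$. The requirement on every
agent is also essential. If only the mean of the squared residuals over
the agents must be small, one sweep that sums the matrices $\hat H_i$ is
enough. \oprocend
\end{remark}

\section{Conclusions}
We have shown that the diameter-time guarantee of P-SSD does not extend
to noisy data when the output must fit every agent's snapshots to a
small tolerance. On exponentially large reduce--broadcast networks,
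every protocol with polynomial bandwidth and amplification is slower by
a factor $N_d^{\Omega(1/\log\log N_d)}$. In the polynomial regime of
Corollary~\ref{c:threshold}, the factor is unbounded exactly when the
number of agents is not polynomial. For inverse-polynomial noise, the
worst-case factor lies between our lower bound and $O(N_d\log N_d)$, and
we do not know whether it is polynomial in $N_d$. The proof uses the
fact that feedback reaches a subtree only through the root, so it does
not cover undirected networks. Those networks, and independent random
noise in place of bounded worst-case noise, remain open.

\end{document}
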